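# Robust Inference from Many Moment Conditions: A Second-Order Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time versions of the Generalized Method of Moments (GMM) recover a parameter to error $O(\sqrt\epsilon)$ when an $\epsilon$ fraction of $n$ samples is corrupted. This is too coarse for confidence intervals, specification tests, or estimation with many weak instruments. We give a polynomial-time algorithm for all three tasks. For smooth models with light tails and any fixed $\gamma>0$, it allows $n^{1-\gamma}$ parameters and moments together with $n^{1/2-\gamma}$ adversarial outliers. It attains Hansen's efficient normal limit for every coefficient, a normal null limit for the overidentification test, and the optimal uncorrupted rate with many weak instruments. The exponent $1/2$ cannot be increased. With up to a constant fraction of outliers, the coefficient estimator is locally minimax at every exactly identified distribution. We also determine the minimax rate of instrumental variables regression with many weak instruments, up to a factor $n^{o(1)}$: $k$ outliers multiply the standard error by $1+k/\sqrt n$. The upper bounds follow from one theorem, which recovers both the linear and the quadratic term of a clean-data expansion from corrupted data.

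## 1 Introduction

An empirical study based on moment conditions usually reports a coefficient, a standard error and a specification test. Its conclusions can hinge on very few observations [BGM21]. To serve such a study, a robust method has to reproduce these quantities to within their sampling error.

Suppose that $w^*\in\mathbb R^d$ is identified by $p\ge d$ conditions
$$\mathbb E\,g(X,w^*)=0.$$
The main example is instrumental variables (IV) regression, where $g=Z(Y-T^\top w)$ for an outcome $Y$, treatments $T$ and instruments $Z$. For clean data and fixed $p$, Hansen [H82] showed that optimally weighted GMM is asymptotically normal, and that its minimized criterion tests the model. Modern applications have many controls and many instruments, which are often weak. The quadratic term in the expansion of the estimator is then as important as the linear term. We ask how much of this theory survives when an adversary inspects the $n$ samples and replaces $k=\epsilon n$ of them.

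**Robust statistics.** Filtering methods give efficient high-dimensional estimators for means [DKK+17] and for stochastic optimization [DKK+19]. Rohatgi and Syrgkanis [RS21] extended them to GMM. For linear and logistic IV they obtain $\ell_2$ error $O(\sqrt\epsilon)$ from about $(d+p)^5/\epsilon^2$ samples.

An error of $\sqrt\epsilon$ is $\sqrt k$ standard errors, so it does not support the usual inference. Improving the $\ell_2$ guarantee is not a remedy. Even for Gaussian regression with unknown covariance, statistical query lower bounds indicate that error $o(\sqrt\epsilon)$ requires about $d^2$ samples [DKS19, ABCS26]. Dimension is a further obstacle. Without any outliers, plug-in inference fails in general once $d^2\gg n$, and the jackknife is known to work for $n\gg d^{3/2}$ [LSM+24].

**Our contribution.** We prove the following for $p\le n^{1-\gamma}$.

1. *Coefficients* (Theorem 6.2). In nonlinear, overidentified GMM, every coefficient has an efficient, asymptotically normal estimator that tolerates $n^{1/2-\gamma}$ outliers. For all small $\epsilon$ its error is $O(\Psi(\epsilon)+n^{-1/2})$. Here $\Psi$ measures the tail of the scalar influence function, and is $O(\epsilon\log(1/\epsilon))$ for subexponential tails. When $p=d$, a matching lower bound holds at every distribution.

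2. *Specification tests* (Theorem 6.3). With $n^{1/2-\gamma}$ outliers, a robust overidentification statistic is asymptotically standard normal under the model. It detects violations of the moment conditions that are large compared with $p^{1/4}/\sqrt n$.

3. *Many weak instruments* (Theorem 6.5). For a scalar treatment and instruments of strength $\lambda$, the minimax error is, up to $n^{o(1)}$,
$$\min\Big\{1,\ \frac{\sqrt{\lambda^2+p/n}}{\lambda^2\sqrt n}\Big(1+\frac k{\sqrt n}\Big)\Big\}.$$
In particular, the clean-data consistency threshold $n\lambda^2\gg\sqrt p$ of Mikusheva and Sun [MS22] is unchanged by $n^{1/2-\gamma}$ outliers.

The algorithms run in polynomial time, except that the upper bound in item 3 uses exhaustive search when $k>\sqrt n$. We assume more moments than [RS21]. Some such assumption is necessary, since under a variance bound alone $k$ outliers cost $\sqrt{k/n}$ even for a scalar mean. As in [RS21], nonlinear models need a starting point within a constant distance of $w^*$. We do not optimize constants or running time.

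**Techniques and relation to [RS21].** The difficulty addressed in [RS21] is that $g$ need not be a gradient. We add dual variables, so that the scalar of interest becomes the *value* of an objective at a saddle point in dimension $D=O(p)$. An error in locating that point enters the value only through its square. This is a form of Neyman orthogonality [CCD+18].

Applied at the population saddle point, this argument leaves an error of $\epsilon+D/n$. We need $o(\sqrt D/n)$, because the quadratic term has size $\sqrt D/n$. Three steps close the gap.

- We track the saddle point of the *uncorrupted sample*, which the algorithm never sees. Only the distance to that point gets squared.
- We make the squared distance about $\epsilon\sqrt{D/n}+\epsilon^2\sqrt D$ by also screening pairwise inner products of gradients. Both terms fall below $\sqrt D/n$ exactly when $k\ll\sqrt n$.
- We show that the bias of the clean saddle value is, up to negligible terms, a polynomial in the reciprocal sample size. Extrapolating over subsample sizes removes the bias and preserves the linear and quadratic terms.

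Several ingredients are borrowed. We use the spectral filter [DKK+17], robust gradient steps [PSBR20], the trimmed mean [LM21], and leave-one-out analysis in the style of [EBB+13]. Pairwise inner products are used for robust certification in [CHL+23, DHPT25]. The extrapolation is the generalized jackknife [SGO71], which Koltchinskii and Li [KL23] developed for high-dimensional functionals.

**Further related work.** Robust GMM in fixed dimension is studied in [RT01, KOE13], and spectral reweighting for moment estimation in [ZS26]. For IV, [KZ24] gives outlier-resistant tests under weak identification, and [S20] treats many instruments with contaminated error distributions. Higher-order bias correction for clean data appears in [RLTV08, KL23, CK26]. The closest analogue of our second-order bound is robust testing of a Gaussian mean with identity covariance [N22, CHL+23], where the term $\epsilon\sqrt{d/n}$ also arises.

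## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb E_S$ for the average over $i\in S$.

**Definition 2.1.** A *$k$-corruption* of a sample replaces at most $k$ of its points. The replacements may depend on the whole sample. We take $k\ge1$ and set $\epsilon=k/n$.

**Definition 2.2.** For $z\in\mathbb R^m$, $\mathrm{TM}_k(z)$ is the average of the entries left after deleting the $k$ largest and the $k$ smallest. Also, $\mathrm{Top}_k(z)=\frac1m\max_{|I|=k}\sum_{i\in I}|z_i|$.

Fix $\gamma\in(0,1/2)$ and an arbitrarily small $\kappa\in(0,\gamma/10]$. Constants $c,C,\epsilon_0$ depend only on $\gamma,\kappa$ and the constants $K_0,K_1,\ldots\ge1$ in our assumptions. Throughout, $n$ exceeds such a constant. The algorithms know $k$ and these constants. Running time counts arithmetic operations, eigenvector computations, and evaluations of the objective and its gradient.

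**Definition 2.3.** For a random variable $Y$ and a number $a$, write $Y\prec a$ if $\|Y\|_{L^r}\le C_{r,\delta}\,n^\delta a$ for all $r\ge1$ and $\delta>0$.

This relation is preserved by sums, products, and maxima over polynomially many terms. It implies $|Y|\le n^\delta a$ outside an event whose probability is smaller than any fixed power of $1/n$.

**Outline.** Section 3 sets up the general problem. Section 4 gives the mean estimation subroutine, and Section 5 the algorithm and main theorem. Section 6 contains the applications and lower bounds. Proofs are in the appendices.

## 3 Robust Saddle Value Model

Each sample $X$ determines a function $f(X,\cdot):\mathbb R^D\to\mathbb R$, which need not be convex or concave. We assume $D\le4n^{1-\gamma}$ and write $\rho=\sqrt{D/n}$.

**Assumption 3.1.** There are a point $v^*$, at which $f(X,v^*)$ is integrable, and a norm $|h|_X=(h^\top Q_Xh)^{1/2}$ with $Q_X\succeq I$, such that:

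- **Stationarity.** $\mathbb E\nabla f(X,v^*)=0$.
- **Nondegeneracy.** $H=\mathbb E\nabla^2f(X,v^*)$ satisfies $\|H^{-1}\|\le K_0$.
- **Light tails.** $(\mathbb E|h|_X^j)^{1/j}\le K_j\|h\|$ for all $h$ and $j\ge1$.
- **Local smoothness.** $|\nabla^jf(X,v)[h_1,\dots,h_j]|\le K_j\prod_l|h_l|_X$ for all $j\ge1$ whenever $|v-v^*|_X\le1$.

The algorithm does not need to know $Q_X$. A typical choice is $I+ZZ^\top$, so an individual sample can have Hessian of norm about $D$. The target and its first two influence functions are
$$\theta=\mathbb Ef(X,v^*),\qquad \psi(X)=f(X,v^*)-\theta,\qquad \psi_2(X,X')=-\tfrac12\nabla f(X,v^*)^\top H^{-1}\nabla f(X',v^*).$$
Let $U_S$ be the average of $\psi_2(X_i,X_j)$ over distinct $i,j\in S$. The quantities $\mathbb E_S\psi$, $U_S$ and $\mathrm{Top}_k(\psi)$ always refer to the uncorrupted sample. We abbreviate $f_i=f(X_i,\cdot)$, $Q_i=Q_{X_i}$ and $|h|_i=|h|_{X_i}$.

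Robustness will follow from deterministic properties of $m$ clean samples. For $b\in[0,1]^m$ write $\bar b=\frac1m\sum_ib_i$.

**Assumption 3.2.** There are a point $\bar v$ and parameters $M\ge2$, $t,\eta_0\in(0,1/2]$, $\alpha>0$, $\mu\ge1$ such that:

- **Smoothness.** $|\nabla^jf_i(v)[h_1,\dots,h_j]|\le M\prod_l|h_l|_i$ for $j=1,2,3$ whenever $|v-\bar v|_i\le1/2$.
- **Leverage.** $\mathbb E_{[m]}Q_i\preceq MI$, and $\|\frac1m\sum_{i\in S}Q_i\|\le t^4$ whenever $|S|\le2\eta_0m$.
- **Approximate saddle.** $\|\mathbb E_{[m]}\nabla f_i(\bar v)\|\le1/m$, and $\hat H=\mathbb E_{[m]}\nabla^2f_i(\bar v)$ satisfies $\|\hat H^{-1}\|\le M$.
- **Incoherence.** $\|Q_i\|\le\alpha m$, and $\|Q_i^{1/2}Q_j^{1/2}\|\le\mu$ for $i\ne j$.

In the *weak form* of the assumption, incoherence is replaced by the condition $\|\frac1m\sum_ib_iQ_i\|\le\alpha+\mu\bar b$ for all $b\in[0,1]^m$.

The next lemma contains the probabilistic work (proof in Appendix A). Set $L=1+\lceil1/(2\gamma)\rceil$.

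**Lemma 3.3.** *Suppose Assumption 3.1 holds. Fix a constant $t\in(0,1/2]$, and let $M=2\max_{j\le3}K_j^2$, $\eta_0=t^8/(18K_4^4)$ and $\alpha=n^\kappa\rho$. There are numbers $B_1,\dots,B_{L-1}$ such that, for every $m\in[n/(2L),n]$, with probability at least $1-n^{-20}$ over $m$ independent samples, some $\bar v$ satisfies:*

1. *Assumption 3.2 holds with $\mu=n^\kappa\sqrt D$, and its weak form holds with $\mu=n^\kappa$.*
2. $\max_i|\bar v-v^*|_i\le n^\kappa\rho$.
3. $\big|\mathbb E_{[m]}f_i(\bar v)-\theta-\mathbb E_{[m]}\psi-U_{[m]}-\sum_{l=1}^{L-1}B_lm^{-l}\big|\le n^\kappa\rho^2/\sqrt n$.

*Moreover, $U_{[n]}\prec\sqrt D/n$ and $\mathbb EU_{[n]}^2\le CD/n^2$.*

## 4 The Prune-Filter Algorithm

The subroutine combines two tests. The pairwise test is the stronger one when outliers are few, and the spectral test when they are many.

**Algorithm 1: Prune-Filter**$(y_1,\dots,y_m)$

1. Discard each $y_i$ with $\|y_i\|^2>M^2\alpha m$. While two survivors have $|y_i^\top y_j|>M^2\mu$, discard both.
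2. Set $a_i=1$ for the survivors and $a_i=0$ otherwise.
3. While $\frac1m\sum_ia_iy_iy_i^\top$ has a unit eigenvector $u$ with eigenvalue above $2M^3$, multiply each positive $a_i$ by $1-(u^\top y_i)^2/\max_{j:a_j>0}(u^\top y_j)^2$.
4. Return $\frac1m\sum_ia_iy_i$.

Call $S\subseteq[m]$ *spread* if $\|\frac1m\sum_ib_iy_i\|^2\le M^2(\alpha\bar b+\mu\bar b^2)$ for all $b\in[0,1]^m$ supported on $S$. The *exhaustive variant* replaces step 1 by keeping a largest spread set. Define
$$\omega(\eta)=\min\{\eta,\ \alpha\eta+\mu\eta^2\}^{1/2}.$$

**Lemma 4.1** (proof in Appendix B). *Suppose Assumption 3.2 holds. Let $G\subseteq[m]$ have size at least $(1-\eta)m$, and suppose $|u^\top y_i|\le M|u|_i$ for all $u$ and all $i\in G$. Then:*

1. *$\|\frac1m\sum_ib_iy_i\|\le M^2\omega(\bar b)$ for every $b\in[0,1]^m$ supported on $G$.*
2. *The output of Prune-Filter is within $3M^2\omega(\eta)$ of $\frac1m\sum_{i\in G}y_i$.*

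*For the exhaustive variant, the weak form of the assumption suffices.*

## 5 The Extrapolated-Saddle Algorithm

Let $\tilde f_i$ be the functions defined by the corrupted samples. Any undefined value or gradient is set to zero. Since the Hessian is indefinite, the first procedure uses a difference of two gradients to take a step along its square.

**Algorithm 2: Saddle-Value**$(\tilde f_1,\dots,\tilde f_m;\ v_0)$

1. Define $\mathcal G(v)=M^{-2}\,\text{Prune-Filter}(\nabla\tilde f_1(v),\dots,\nabla\tilde f_m(v))$.
2. Starting from $v_0$, repeat $\lceil2M^6\log m\rceil$ times: $\ v\leftarrow v-\mathcal G(v+\mathcal G(v))+\mathcal G(v)$.
3. Call the last iterate $\tilde v$. Return $\tilde\theta=\mathrm{TM}_{2k}(\tilde f_1(\tilde v),\dots,\tilde f_m(\tilde v))$.

**Theorem 5.1** (proof in Appendix C). *For every $M$ there are $t$ and $C$, and for every $\eta_0$ there are then $r,\epsilon_1>0$, with the following property. Suppose Assumption 3.2 holds, $k\le\epsilon_1m$ and $\|v_0-\bar v\|\le r$. Then for every $k$-corruption and every $\theta\in\mathbb R$,*
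$$\|\tilde v-\bar v\|\le C\omega(k/m),\qquad |\tilde\theta-\mathbb E_{[m]}f_i(\bar v)|\le C\omega(k/m)^2+C\,\mathrm{Top}_k\big((f_i(\bar v)-\theta)_i\big).$$
*For the exhaustive variant, the weak form of the assumption suffices.*

The output inherits the bias $\sum_lB_lm^{-l}$ of the clean saddle value. The second procedure cancels it. We take $t$ from Theorem 5.1 and the other parameters from Lemma 3.3.

**Algorithm 3: Extrapolated-Saddle**$(\tilde f_1,\dots,\tilde f_n;\ v_0)$

1. For $j=1,\dots,L$, set $m_j=\lfloor n/j\rfloor$ and $c_j=\prod_{l\ne j}m_j/(m_j-m_l)$.
2. For each $j$, draw $n^4$ independent uniform subsets of size $m_j$. Run Saddle-Value on each, and let $\hat\theta_j$ be the average output.
3. Return $\hat\theta=\sum_jc_j\hat\theta_j$.

**Theorem 5.2** (main theorem; proof in Appendix C). *Suppose Assumption 3.1 holds and $\epsilon\le\epsilon_0$. There is $r_0>0$, depending only on $K_0,\dots,K_4$, such that the following holds with probability at least $1-n^{-10}$. For every $k$-corruption and every $v_0$ with $\|v_0-v^*\|\le r_0$,*
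$$\big|\hat\theta-\theta-\mathbb E_{[n]}\psi-U_{[n]}\big|\le C\Big[\mathrm{Top}_k(\psi)+n^\kappa\rho\Big(\epsilon+\frac\rho{\sqrt n}\Big)+\min\{\epsilon,\mu\epsilon^2\}\Big].\tag{1}$$
*The algorithm runs in polynomial time with $\mu=n^\kappa\sqrt D$. The exhaustive variant satisfies (1) with $\mu=n^\kappa$.*

The first term is the price of trimming the scalars $\psi(X_i)$, and would be paid even if $v^*$ were known. For $k\le n^{1/2-\gamma}$, the other terms total at most
$$Cn^\kappa\,\frac{\sqrt D}{n}\Big(\frac k{\sqrt n}+\rho+\frac{k^2}n\Big)=o\Big(\frac{\sqrt D}n\Big).\tag{2}$$
So the expansion is informative even when $\psi$ is small or zero. This is the case for weak instruments and for test statistics.

## 6 Applications

Throughout this section $p\le n^{1-\gamma}$ and $\epsilon\le\epsilon_0$.

### Robust efficient GMM

**Assumption 6.1.** There are norms $|\cdot|_X$ on $\mathbb R^d$ and $\mathbb R^p$, of the form in Assumption 3.1 and with its light tails, such that:

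- **Valid moments.** $\mathbb Eg(X,w^*)=0$.
- **Identification.** $J=\mathbb E\nabla g(X,w^*)$ and $\Omega=\mathbb E\,g(X,w^*)g(X,w^*)^\top$ have least singular value at least $1/K_0$.
- **Local smoothness.** $|u^\top\nabla^jg(X,w)[h_1,\dots,h_j]|\le K_j|u|_X\prod_l|h_l|_X$ for all $j\ge0$ whenever $|w-w^*|_X\le1$.

The tail and smoothness conditions hold for linear and logistic IV, $g=Z(Y-G(T^\top w))$, if the noise $\xi=Y-G(T^\top w^*)$ and all unit linear forms in $(T,Z)$ have bounded moments of each order. Take $|h|_X^2=\|h\|^2+(T^\top h)^2$ and $|u|_X^2=\|u\|^2+(1+\xi^2)(Z^\top u)^2$.

We are given $w_0$ with $\|w_0-w^*\|\le c$. It may depend on the data. For linear IV with $\|w^*\|=O(1)$, Appendix D shows how to compute it.

Fix a unit vector $\ell$. Let $\Sigma=(J^\top\Omega^{-1}J)^{-1}$ be Hansen's efficient covariance. Define the efficient influence function and its tail function by
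$$\varphi(X)=-\ell^\top\Sigma J^\top\Omega^{-1}g(X,w^*),\qquad \Psi(\epsilon)=\sup\{\mathbb E[|\varphi|\chi]:\ 0\le\chi(X)\le1,\ \mathbb E\chi\le\epsilon\}.$$
Hölder's inequality gives $c\epsilon\le\Psi(\epsilon)\le C_\delta\epsilon^{1-\delta}$ for every $\delta>0$.

**Theorem 6.2** (proof in Appendix D). *Under Assumption 6.1 there are polynomial-time estimators $\hat\beta$ of $\beta=\ell^\top w^*$ and $\hat\sigma^2$ of $\ell^\top\Sigma\ell$ with the following properties.*

1. *With probability at least $1-n^{-9}$,*
$$|\hat\beta-\beta-\mathbb E_{[n]}\varphi|\le C\big(\mathrm{Top}_k(\varphi)+\epsilon+n^\kappa\sqrt p/n\big).$$
*With probability at least $0.99$, $|\hat\beta-\beta|\le C(\Psi(\epsilon)+n^{-1/2})$.*

2. *Along any sequence of models with fixed constants and $k\le n^{1/2-\gamma}$, we have $\hat\sigma^2/\ell^\top\Sigma\ell\to1$ in probability and $\sqrt n(\hat\beta-\beta)/\hat\sigma\Rightarrow N(0,1)$.*

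3. *For every distribution $P$ satisfying the assumption, there is a distribution $P'$ satisfying it with larger constants such that every estimator has error at least $c(\epsilon+n^{-1/2})$, with probability at least $1/3$, on some $k$-corruption of one of them. If $p=d$, the same holds with $c(\Psi(\epsilon)+n^{-1/2})$.*

### Robust overidentification test

Let $\hat\theta_J$ be the output of Extrapolated-Saddle, started at $(w_0,0)$, for
$$f_J(X,(w,u))=2u^\top g(X,w)-(u^\top g(X,w))^2.$$
Maximizing its mean over $u$ gives the continuously updated GMM criterion.

**Theorem 6.3** (proof in Appendix D). *Consider a sequence of models satisfying Assumption 6.1 with fixed constants, with $p\to\infty$, $p-d\ge\gamma p$ and $k\le n^{1/2-\gamma}$. Then*
$$\frac{n\hat\theta_J}{\sqrt{2(p-d)}}\Rightarrow N(0,1).$$
*Now drop the validity of the moments, and suppose that $f_J$ satisfies Assumption 3.1 at a point $(w^*,u^*)$ within $r_0$ of $(w_0,0)$. Put $\theta_J=(\mathbb Eg)^\top\Omega^{-1}\mathbb Eg$, evaluated at $w^*$. If $n\theta_J/\sqrt p\to\infty$, the statistic tends to $+\infty$ in probability.*

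Fixing some coordinates of $w$ at hypothesized values turns this into an Anderson–Rubin test. Its level does not require those coordinates to be identified.

### Robust IV regression with many weak instruments

Let $T$ be a scalar treatment. Let $Z\in\mathbb R^p$ list the instruments and controls, and let $Z'$ be the possibly empty subvector of controls. For a scalar variable $R$, set
$$\mathcal Q(R)=\min_{v'}\mathbb E(R-Z'^\top v')^2-\min_v\mathbb E(R-Z^\top v)^2.$$

**Assumption 6.4.** We have $Y=\beta T+Z'^\top\delta+\xi$ with $|\beta|\le K_0$, and:

- **Valid instruments.** $\mathbb EZ\xi=0$.
- **Conditioning.** $\mathbb EZZ^\top\succeq I/K_0$.
- **Light tails.** Every unit linear form in $(Y,T,Z)$ has $L^j$ norm at most $K_j$.
- **Strength.** $\mathcal Q(T)\ge\lambda^2$.

Heteroskedasticity is allowed and the covariance of $Z$ is unknown. No constant depends on $\lambda$, which may be arbitrarily small and need not be known. Put
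$$\mathrm{se}=\frac{\sqrt{\lambda^2+p/n}}{\lambda^2\sqrt n}.$$

**Theorem 6.5** (proof in Appendix E). *Under Assumption 6.4 there is a polynomial-time estimator $\hat\beta$ with the following properties.*

1. *If $k\le n^{1/2-\gamma}$, then $|\hat\beta-\beta|\le C\,\mathrm{se}$ with probability at least $0.99$.*

2. *For all $k\le\epsilon_0n$, with probability at least $1-n^{-9}$,*
$$|\hat\beta-\beta|\le Cn^\kappa\Big[\mathrm{se}\Big(1+\frac k{\sqrt n}\Big)+\frac{\min\{\epsilon,\epsilon^2\sqrt p\}}{\lambda^2}\Big].$$
*The last term can be dropped if $k\le\sqrt n$. For the exhaustive variant it can be dropped for all $k$.*

3. *Let $\lambda\le10^{-3}$. Every estimator has error at least $c\min\{1,\mathrm{se}(1+k/\sqrt n)\}$, with probability at least $1/3$, on some Gaussian model without controls that satisfies the assumption with absolute constants. This holds even if only outcomes are corrupted.*

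We leave open whether the rate in part 3 is attainable in polynomial time for all $\lambda$ when $k\gg\sqrt n$.

## A Omitted proofs from Section 3

We prove Lemma 3.3. In Steps 1–3, $m$ is any integer in $[D,n]$ and $\varrho=\sqrt{D/m}\le1$. We repeatedly use the following consequence of light tails: if $h$ is independent of $X_i$ and $\|h\|\prec a$, then $|h|_i\prec a$.

**Step 1: concentration at $v^*$.** Minkowski's inequality gives $\|Q_i\|\le\operatorname{tr}Q_i=\sum_l|e_l|_i^2\prec D$. Hence $\|\nabla f_i(v^*)\|\prec\sqrt D$. If $Y$ is $Q_X$ or $\nabla^2f(X,v^*)$, then $\|Y\|\prec D$, and for unit $h$,
$$\mathbb E\|Yh\|^2\le C\,\mathbb E[\|Q_X\|\,|h|_X^2]\le CD.$$
Lemmas F.1 and F.2 now give
$$\|\mathbb E_{[m]}\nabla f_i(v^*)\|+\|\mathbb E_{[m]}\nabla^2f_i(v^*)-H\|+\|\mathbb E_{[m]}Q_i-\mathbb EQ_X\|\prec\varrho.\tag{3}$$

**Step 2: a polynomial approximation to the saddle point.** Let $s=\lceil6/\gamma\rceil$. Let $\phi_i$ be the degree-$s$ Taylor polynomial at $0$ of $h\mapsto f_i(v^*+h)-f_i(v^*)$. Put $\Phi=\frac1m\sum_j\phi_j$ and $\Phi^{-i}=\Phi-\phi_i/m$. Define
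$$h_0=0,\qquad h_{q+1}=h_q-H^{-1}\nabla\Phi(h_q).$$
Define $h_q^{-i}$ in the same way from $\Phi^{-i}$, so that it is independent of $X_i$. We claim that for $q\le s$ and all $i,j$:

- (a) $\|h_q\|\prec\varrho$;
- (b) $\|h_q-h_q^{-i}\|\prec\varrho/\sqrt m$;
- (c) $|h_q|_j+|h_q^{-i}|_j\prec\varrho$;
- (d) $\|\nabla\Phi(h_q)\|\prec\varrho^{q+1}$.

First, (a) and (b) imply (c). They give $\|h_q^{-j}\|\prec\varrho$, so $|h_q^{-j}|_j\prec\varrho$ by independence. Also $|h_q-h_q^{-i}|_j\prec\sqrt D\,\varrho/\sqrt m\le\varrho$ for all $i,j$. Now use the triangle inequality.

Next, with $N(h)=\max_j|h|_j$, smoothness gives
$$\|\nabla^2\Phi(h)-\nabla^2\Phi(0)\|\le CN(h)(1+N(h))^s\,\|\mathbb E_{[m]}Q_j\|.$$
Hence, on any segment whose endpoints satisfy $N\prec\varrho$,
$$\sup\|\nabla^2\Phi-H\|\prec\varrho.\tag{4}$$

The claims hold at $q=0$ by (3). Assume them at $q$. By (d), $\|h_{q+1}-h_q\|\prec\varrho^{q+1}$, which gives (a) at $q+1$. Further,
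$$h_{q+1}-h_{q+1}^{-i}=(h_q-h_q^{-i})-H^{-1}\big[\nabla\Phi(h_q)-\nabla\Phi(h_q^{-i})\big]-\tfrac1mH^{-1}\nabla\phi_i(h_q^{-i}).$$
The first two terms are $\prec\varrho/\sqrt m$ by (b) and (4). The last is $\prec\sqrt D/m=\varrho/\sqrt m$ by (c). This gives (b), and hence (c), at $q+1$. Finally,
$$\nabla\Phi(h_{q+1})=\int_0^1\big[\nabla^2\Phi(h_q+x(h_{q+1}-h_q))-H\big](h_{q+1}-h_q)\,dx,$$
so (4) gives (d) at $q+1$.

**Step 3: the bias.** Let $V=\Phi(h_s)$. It is a polynomial in the sample means of the entries of $\nabla^jf_i(v^*)$, $1\le j\le s$. The polynomial does not depend on $m$, and its degree is at most a constant $N_0=N_0(s)$.

The expectation of a product of $l$ sample means is a polynomial in $1/m$ of degree below $l$, whose constant term is the product of the expectations. To see this, group the terms by which sample indices coincide. When every sample mean is replaced by its expectation, all $h_q$ vanish by stationarity, and so does $V$. Therefore
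$$\mathbb EV=\sum_{l=1}^{N_0}B_lm^{-l},$$
with coefficients that do not depend on $m$.

By (c), $V\prec1$ for each of $m=D,2D,\dots,N_0D$. Inverting the fixed matrix $(j^{-l})_{j,l\le N_0}$ gives $B_l\prec D^l$.

From now on $m\ge n/(2L)$, so $\varrho\asymp\rho$ and $\rho^s\le Cn^{-3}$. By the choice of $L$,
$$\sum_{l\ge L}|B_l|m^{-l}\prec\rho^{2L}\le C\rho^2/\sqrt n.\tag{5}$$

**Step 4: the fluctuation.** Let $U^\circ=m^{-2}\sum_{i\ne j}\psi_2(X_i,X_j)=(1-1/m)U_{[m]}$, which has mean zero. Its terms involving $X_i$ sum to $\frac1m\nabla\phi_i(0)^\top h_1^{-i}\prec\rho/n$. Lemma F.1 gives $U_{[m]}\prec\sqrt D/n$. Since $\psi_2$ is degenerate and $\mathbb E\psi_2^2\le CD$, we also have $\mathbb EU_{[n]}^2\le CD/n^2$.

Put $W=V-U^\circ$. Let $W^{-i}$ be $\Phi^{-i}(h_s^{-i})$ minus the terms of $U^\circ$ not involving $X_i$. Then
$$W-W^{-i}=\big[\Phi(h_s)-\Phi(h_s^{-i})\big]+\tfrac1m\big[\phi_i(h_s^{-i})-\nabla\phi_i(0)^\top h_1^{-i}\big].$$
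Expand the first bracket at $h_s$. By (b), (d) and (4), it is $\prec\rho^{s+2}/\sqrt n+\rho^2/n\prec\rho^2/n$. The second bracket is at most
$$C|h_s^{-i}-h_1^{-i}|_i+C|h_s^{-i}|_i^2(1+|h_s^{-i}|_i)^s$$
in absolute value. By (b) and (d), $\|h_s^{-i}-h_1^{-i}\|\prec\rho^2+\rho/\sqrt n\le2\rho^2$. Independence then shows that this bracket is $\prec\rho^2$. Thus $W-W^{-i}\prec\rho^2/n$, and Lemma F.1 yields
$$V-\mathbb EV-U_{[m]}\prec\rho^2/\sqrt n.\tag{6}$$

**Step 5: conclusion.** Take $\bar v=v^*+h_s$. Part 2 is (c). On the event in part 2, Taylor's theorem gives
$$|f_i(\bar v)-f_i(v^*)-\phi_i(h_s)|\le C|h_s|_i^{s+1},\qquad \|\nabla f_i(\bar v)-\nabla\phi_i(h_s)\|\le C\|Q_i\|^{1/2}|h_s|_i^s.$$
Both right sides are $\prec n^{-5/2}$. With (5) and (6) this proves part 3. With (d) it proves $\|\mathbb E_{[m]}\nabla f_i(\bar v)\|\le1/m$.

Smoothness in Assumption 3.2 follows from part 2. By (3), $\mathbb E_{[m]}Q_i\preceq MI$. By (3) and the bound on third derivatives, $\|\hat H-H\|\le Cn^\kappa\rho$, so $\|\hat H^{-1}\|\le M$.

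For incoherence, $\|Q_i\|\prec D=\rho^2n$. Conditioning on $X_j$ and using Minkowski's inequality gives
$$\|Q_i^{1/2}Q_j^{1/2}\|^2\le\sum_l|Q_j^{1/2}e_l|_i^2\prec D.$$

It remains to bound weighted sums of the $Q_i$. For $x\ge1$, unit $h$ and $b\in[0,1]^m$,
$$\tfrac1m\textstyle\sum_ib_i|h|_i^2\le x\bar b+\mathbb E_{[m]}|h|_i^2-\mathbb E_{[m]}\min\{|h|_i^2,x\}.$$
The middle term is controlled uniformly in $h$ by (3). The last term and its expectation are $2M$-Lipschitz on the sphere. Apply Hoeffding's inequality on a $1/n$-net of size at most $(3n)^D$. With probability at least $1-n^{-30}$ we obtain, for all $b$ and every fixed $j\ge1$,
$$\|\tfrac1m\textstyle\sum_ib_iQ_i\|\le x\bar b+K_{2j+2}^{2j+2}\,x^{-j}+xn^{\kappa/4}\rho.$$
Taking $j=1$ and $x=3K_4^4/t^4$ gives the leverage condition. Taking $x=n^{\kappa/2}$ and $j$ large gives the weak form. ∎

## B Omitted proofs from Section 4

We prove Lemma 4.1. For $i\in G$ we can write $y_i=Q_i^{1/2}z_i$ with $\|z_i\|\le M$. In particular, $\frac1m\sum_Gy_iy_i^\top\preceq M^3I$.

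Under incoherence, all points and pairs in $G$ pass the tests of step 1. Any set that passes these tests is spread, as one sees by expanding the square. Under the weak form, $G$ is spread by Cauchy–Schwarz. Cauchy–Schwarz also gives $\|\frac1m\sum_Gb_iy_i\|^2\le M^3\bar b$. This proves part 1.

In both variants the survivors of step 1 are spread, and at most $\eta m$ points of $G$ are discarded. For the pairwise test, this is because each discarded pair contains a point outside $G$. For exhaustive search, it is because $G$ is a candidate.

In each round of step 3, $G$ contributes less than half of the eigenvalue. Hence $G$ loses less weight than its complement, and so loses at most $\eta m$ over all rounds. Each round sets a weight to zero, so there are at most $m$ rounds.

The final error is
$$\tfrac1m\textstyle\sum_{i\notin G}a_iy_i-\tfrac1m\sum_{i\in G}(1-a_i)y_i.$$
The first sum has norm at most $M^2\omega(\eta)$, by spreadness and by Cauchy–Schwarz with the stopping condition. The second has norm at most $M^2\omega(2\eta)\le2M^2\omega(\eta)$ by part 1. ∎

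## C Omitted proofs from Section 5

### C.1 Proof of Theorem 5.1

In this proof, constants depend only on $M$. Write $\omega=\omega(k/m)$, so that $1/m\le\omega\le\sqrt{k/m}$. Set $r=\frac t3\sqrt{\eta_0/M}$, and take $\epsilon_1\le\min\{\eta_0,1/8\}$.

**The gradient estimate.** Let $\|h\|\le3r$ and $I_h=\{i:|h|_i>t\}$. The first leverage bound gives $|I_h|/m\le M\|h\|^2/t^2\le\eta_0$. The second then gives $t^2|I_h|/m\le t^4\|h\|^2$, that is,
$$|I_h|/m\le t^2\|h\|^2.\tag{7}$$

Let $G$ consist of the uncorrupted indices outside $I_h$. Lemma 4.1 applies to the gradients at $\bar v+h$ with $\eta=k/m+t^2\|h\|^2$. Considering which summand of $\eta$ is larger shows that $\omega(\eta)\le2\omega+2t\|h\|$.

We compare $\frac1m\sum_G\nabla f_i(\bar v+h)$ with $\hat Hh$. There are three errors.

- For $i\in G$ and unit $u$, the error in linearizing $u^\top\nabla f_i$ at $\bar v$ is at most $M|u|_i|h|_i^2\le Mt|u|_i|h|_i$. These errors contribute at most $M^2t\|h\|$.
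- Part 1 of Lemma 4.1, applied to all the clean gradients at $\bar v$, gives $\|\frac1m\sum_G\nabla f_i(\bar v)\|\le1/m+M^2\omega(\eta)$.
- Since $|G^c|\le2\eta_0m$, we have $\|\frac1m\sum_{G^c}\nabla^2f_i(\bar v)\|\le Mt^4$.

With $A=M^{-2}\hat H$, we conclude that
$$\|\mathcal G(\bar v+h)-Ah\|\le C_0(\omega+t\|h\|)\qquad\text{for all }\|h\|\le3r.\tag{8}$$

**Convergence.** The symmetric matrix $A$ has singular values in $[M^{-3},1]$. Suppose the current iterate is $\bar v+h$ with $\|h\|\le r$. For small $t$ and $\epsilon_1$, the intermediate point lies within $3r$ of $\bar v$. Applying (8) twice shows that the next iterate $\bar v+h^+$ satisfies
$$\|h^+-(I-A^2)h\|\le C_1(\omega+t\|h\|).$$
Choose $t$ so that $C_1t\le M^{-6}/2$. Then $\|h^+\|\le(1-M^{-6}/2)\|h\|+C_1\omega$. For small $\epsilon_1$, all iterates stay within $r$ of $\bar v$. The last one satisfies
$$\|\tilde v-\bar v\|\le r/m+2M^6C_1\omega\le C_2\omega.$$

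**The value.** Take $h=\tilde v-\bar v$, and require also $t\le1/C_2$. By (7), $|I_h|\le k$, so $|G^c|\le2k$. Set $z_i=f_i(\tilde v)$ for $i\in G$ and $z_i=f_i(\bar v)$ otherwise.

The vector passed to the trimmed mean differs from $z$ in at most $2k$ entries. Its $j$th order statistic therefore lies between $z_{(j-2k)}$ and $z_{(j+2k)}$. Hence $\tilde\theta$ lies between two averages $\mathbb E_Sz_i$ with $|S|=m-4k$. For any such $S$, Taylor's theorem and part 1 of Lemma 4.1 give
$$\Big|\tfrac1m\sum_{S}(z_i-f_i(\bar v))\Big|\le\Big\|\tfrac1m\sum_{S\cap G}\nabla f_i(\bar v)\Big\|\,\|h\|+M^2\|h\|^2\le C\omega^2,$$
because $S\cap G$ omits at most $6k$ indices. Finally,
$$|\mathbb E_Sf_i(\bar v)-\mathbb E_{[m]}f_i(\bar v)|\le\frac2{m-4k}\max_{|I|=4k}\sum_{i\in I}|f_i(\bar v)-\theta|\le16\,\mathrm{Top}_k\big((f_i(\bar v)-\theta)_i\big).\qquad∎$$

### C.2 Proof of Theorem 5.2

Take $r_0=r/2$ and $\epsilon_0=\epsilon_1/(2L)$. The subsets are independent of the clean sample. By a union bound, the conclusions of Lemma 3.3 hold on all $Ln^4$ of them with probability at least $1-n^{-15}$. This event does not involve the corruption or $v_0$.

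On a subset $S$ of size $m$, part 2 of that lemma gives $\|v_0-\bar v\|\le r$ and $|f_i(\bar v)-\theta|\le|\psi(X_i)|+K_1n^\kappa\rho$. Also,
$$\omega(k/m)^2\le C\big(n^\kappa\rho\epsilon+\min\{\epsilon,\mu\epsilon^2\}\big).$$
Let $\mathcal E$ be the bracket in (1). Theorem 5.1 and part 3 of the lemma show that the output on $S$ is
$$\theta+\mathbb E_S\psi+U_S+\sum_{l=1}^{L-1}B_lm^{-l}+O(\mathcal E).$$

Given the clean sample, $\mathbb E_S\psi+U_S$ has mean $\mathbb E_{[n]}\psi+U_{[n]}$. Since $\psi_2(X_i,X_j)\prec\sqrt D$ for $i\ne j$, it is bounded in absolute value by $n\,\mathrm{Top}_k(\psi)+n^\kappa\sqrt D$, outside an event of probability $n^{-15}$. By Hoeffding's inequality, its average over $n^4$ draws is within $n^{-3/2}$ times this bound of its mean, except with probability $2e^{-n/2}$. That deviation is at most $\mathcal E$.

The $c_j$ are the Lagrange weights for evaluating a polynomial at $0$ from its values at the points $1/m_j$. Thus $\sum_jc_j=1$ and $\sum_jc_jm_j^{-l}=0$ for $1\le l<L$. Also $\sum_j|c_j|\le C$. This proves (1). The algorithm makes $O(n^4\log n)$ calls to Prune-Filter. ∎

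## D Proofs of Theorems 6.2 and 6.3

Put $\Pi=\Omega^{-1}-\Omega^{-1}J\Sigma J^\top\Omega^{-1}$. Direct multiplication shows that
$$A=\begin{pmatrix}0&J^\top\\J&-\Omega\end{pmatrix}\quad\text{has inverse}\quad\begin{pmatrix}\Sigma&\Sigma J^\top\Omega^{-1}\\\Omega^{-1}J\Sigma&-\Pi\end{pmatrix}.$$
In particular $\|A^{-1}\|\le C$. We suppress the argument $X$ and write $g^*=g(w^*)$.

### D.1 Upper bounds in Theorem 6.2

For $\tau\in(0,1]$ and $v=(w,u,b,a)\in\mathbb R^d\times\mathbb R^p\times\mathbb R^d\times\mathbb R^p$, let
$$f(v)=\tau\ell^\top w+a^\top g(w)\,(1-u^\top g(w))+u^\top\nabla g(w)\,b.$$
Let $b^*=-\tau\Sigma\ell$, $a^*=\Omega^{-1}Jb^*$ and $v^*=(w^*,0,b^*,a^*)$. The expected gradient at $v^*$ is
$$(\tau\ell+J^\top a^*,\ Jb^*-\Omega a^*,\ 0,\ \mathbb Eg^*)=0.$$
Also $f(v^*)=\tau(\beta+\varphi)$. In the blocks $(w,u)$ and $(b,a)$, the expected Hessian is $\begin{pmatrix}E&A\\A&0\end{pmatrix}$ with $\|E\|\le C$, so its inverse is bounded.

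Define the norm
$$|v|_X=(1+|a^*|_X+|b^*|_X)\big(|w|_X^2+|u|_X^2+|b|_X^2+|a|_X^2\big)^{1/2}.$$
It has light tails by Cauchy–Schwarz. Local smoothness follows from the product rule, because $f$ is affine in $(a,b)$. So Assumption 3.1 holds with constants independent of $\tau$.

Choose the constant $\tau$ so that $\|(b^*,a^*)\|\le r_0/2$. Then $(w_0,0,0,0)$ is a valid start if $\|w_0-w^*\|\le r_0/2$. Set $\hat\beta=\hat\theta/\tau$.

The first bound in part 1 follows from (1) and $U_{[n]}\prec\sqrt p/n$. Let $\chi(X_1)$ be the conditional probability that $|\varphi(X_1)|$ is among the $k$ largest values, with ties broken at random. Then $\mathbb E\chi=\epsilon$, so $\mathbb E\,\mathrm{Top}_k(\varphi)=\mathbb E[|\varphi|\chi]\le\Psi(\epsilon)$. Markov's and Chebyshev's inequalities give the second bound.

For part 2, $\mathrm{Top}_k(\varphi)\prec\epsilon$, so $\hat\beta-\beta=\mathbb E_{[n]}\varphi+o_P(n^{-1/2})$. Lyapunov's theorem applies, since $\mathbb E\varphi^2=\ell^\top\Sigma\ell\ge c$ and $\mathbb E\varphi^4\le C$.

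To estimate the variance, run Saddle-Value on the whole sample. Let $\tau^2\hat\sigma^2$ be the sample variance of the values retained by its trimming step. On the final set $G$ of Appendix C.1, we have $f_i(\tilde v)=\tau(\beta+\varphi(X_i))+e_i$ with $|e_i|\le C(|h|_i+n^\kappa\rho)$. Thus $\max_G|e_i|\le C$ and $\frac1n\sum_Ge_i^2\to0$.

Every retained value lies in the range of the values on $G$, and hence within $n^\kappa$ of $\tau\beta$ with probability tending to one. The retained indices differ from $G$ in $O(k)$ places, which changes the variance by $O(\epsilon n^{2\kappa})\to0$. So $\hat\sigma^2-\mathbb E\varphi^2\to0$ in probability. ∎

**A starting point for linear IV.** The objective $2u^\top g(w)-\|u\|^2$ satisfies Assumption 3.1 at $(w^*,0)$. Its constants do not increase when $Y$ is multiplied by a factor at most one. Choose a constant factor that makes the rescaled $w^*$ have norm at most $r_0$, and run Saddle-Value from $0$. By Theorem 5.1 and Lemma 3.3, undoing the scaling gives $\|w_0-w^*\|\le C(\sqrt\epsilon+n^\kappa\rho)$. This suffices after decreasing $\epsilon_0$.

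### D.2 Lower bound in Theorem 6.2

Let $\chi(X)\in[0,1]$ have mean at most $\eta$, and let $\Delta\in\mathbb R^d$. Both $\eta$ and $\|\Delta\|$ will be small. Put $w'=w^*+\Delta$ and $\chi'=\max\{\chi,\mathbf 1[|\Delta|_X>1/2]\}$. Then $\mathbb E(\chi'-\chi)\le C\|\Delta\|^4$. Taylor's theorem and Cauchy–Schwarz give
$$z:=\mathbb E[(1-\chi')g(w')]=J\Delta-\mathbb E[\chi g^*]+O(\|\Delta\|^2+\sqrt\eta\,\|\Delta\|).$$

For unit $u$, Hölder's inequality gives
$$\mathbb E|u^\top g^*|\ge(\mathbb E(u^\top g^*)^2)^{3/2}\big/(\mathbb E(u^\top g^*)^4)^{1/2}\ge c.$$
Hence $\mathbb E[(1-\chi')|u^\top g(w')|]\ge c/2$. This expression is the support function of the convex set $\{\mathbb E[(1-\chi')\zeta g(w')]:|\zeta(X)|\le1\}$, which therefore contains a ball of constant radius about $0$. So some $\zeta$ with $|\zeta|\le C\|z\|$ satisfies
$$\mathbb E[(1-\chi')(1+\zeta)g(w')]=0.$$

Let $P'$ have density proportional to $(1-\chi')(1+\zeta)$ with respect to $P$. This density is at most $2$, and the matrices $J$ and $\Omega$ change by $O(\sqrt\eta+\|\Delta\|)$. So $P'$ satisfies Assumption 6.1 at $w'$, with the norms doubled. Moreover,
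$$\mathrm{TV}(P,P')\le C(\eta+\|z\|+\|\Delta\|^4),\qquad \mathbb E\Big(\frac{dP'}{dP}-1\Big)^2\le C(\eta+\|z\|^2+\|\Delta\|^4).$$

For a small constant $c_1$, consider three choices.

- Take $\eta=0$ and $\Delta=c_1\ell/\sqrt n$. The second bound gives $\mathrm{TV}(P^n,P'^n)\le0.1$.
- Take $\eta=0$ and $\Delta=c_1\epsilon\ell$. Then $\mathrm{TV}(P,P')\le\epsilon/10$.
- If $p=d$, take $\eta=c_1\epsilon$. Restricting a near-maximizer in the definition of $\Psi(\eta)$ to one sign of $\varphi$ gives $|\mathbb E\chi\varphi|\ge\Psi(\eta)/3\ge c_1\Psi(\epsilon)/3$. Take $\Delta=J^{-1}\mathbb E[\chi g^*]$. Then $\ell^\top\Delta=-\mathbb E\chi\varphi$, $\|\Delta\|\le C\sqrt\eta$ and $\|z\|\le C\eta$. Again $\mathrm{TV}(P,P')\le\epsilon/10$.

In each case the two samples can be coupled to differ in at most $k$ places with probability at least $0.9$. On that event the adversary turns the first sample into the second. So any estimator has error at least $|\ell^\top\Delta|/2$, with probability at least $0.45$, under one of the two distributions. Use the choice with the largest $|\ell^\top\Delta|$. ∎

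### D.3 Proof of Theorem 6.3

Under the model, $f_J$ satisfies Assumption 3.1 at $(w^*,0)$ with the norm $(|w|_X^2+|u|_X^2)^{1/2}$. There $f_J=0$, $\nabla f_J=(0,2g^*)$ and $H=2A$. So $\theta=0$, $\psi=0$ and
$$\psi_2(X,X')=g^*(X)^\top\Pi\,g^*(X').$$
By (2), $\hat\theta_J=U_{[n]}+o_P(\sqrt p/n)$.

We have $\Pi\Omega\Pi=\Pi$ and $\operatorname{tr}(\Pi\Omega)=p-d$. Hence $\mathbb E\psi_2^2=p-d$, and the kernel $\Gamma$ of Lemma F.4 equals $\psi_2$. Also $\mathbb E\psi_2^4\le Cp^2$. Lemma F.4 gives the normal limit.

Under the alternative, stationarity gives $u^*=\Omega^{-1}\mathbb Eg^*$. Thus $\theta=\theta_J=\mathbb E[u^{*\top}g^*]=\mathbb E(u^{*\top}g^*)^2$. It follows that $\theta_J\le1$ and $\|u^*\|^2\le K_0\theta_J$, so $\|\psi\|_{L^j}\le C_j\sqrt{\theta_J}$. By (1) and (2),
$$\hat\theta_J=\theta_J+O_P\big(\sqrt{\theta_J/n}+\sqrt p/n\big)=\theta_J(1+o_P(1)).\qquad∎$$

## E Proof of Theorem 6.5

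**Upper bounds.** The bounds decrease in $\lambda$, so we may assume $\lambda^2=\mathcal Q(T)$. The quantity $\mathcal Q(R)$ is the squared $L^2$ norm of the projection of $R$ onto the part of the span of $Z$ orthogonal to $Z'$. This projection annihilates $Y-\beta T$. Hence $\mathcal Q(Y\pm T)=(\beta\pm1)^2\lambda^2$, and
$$\beta=\frac{\mathcal Q(Y+T)-\mathcal Q(Y-T)}{4\mathcal Q(T)}.\tag{9}$$

For each $R\in\{T,Y+T,Y-T\}$, use the objective
$$f(v',v)=(\tau R-Z'^\top v')^2-(\tau R-Z^\top v)^2.$$
Its stationary point is the pair of population regression coefficients, and its value there is $\tau^2\mathcal Q(R)$. Its expected Hessian is $2\operatorname{diag}(\mathbb EZ'Z'^\top,-\mathbb EZZ^\top)$. Let $e',e$ be the two population residuals. Assumption 3.1 holds, uniformly in $\tau\le1$, with
$$|(h',h)|_X=(1+|e'|+|e|)\big(\|h'\|^2+\|h\|^2+(Z'^\top h')^2+(Z^\top h)^2\big)^{1/2}.$$
For a small constant $\tau$, the origin is a valid start.

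At the stationary point, $f=(e'-e)(e'+e)$. The first factor is a linear form in $Z$ with $L^2$ norm at most $C\lambda$. Therefore $\|\psi\|_{L^j}\le C_j\lambda$, which gives $\mathrm{Top}_k(\psi)\prec\lambda\epsilon$ and $\mathbb E_{[n]}\psi\prec\lambda/\sqrt n$.

Substitute the three estimates into (9), and clip the result to $[-K_0,K_0]$, returning $0$ if the denominator vanishes. If each estimate has error at most $E$, then $|\hat\beta-\beta|\le C\min\{1,E/\lambda^2\}$.

For $k\le n^{1/2-\gamma}$, (1), (2) and Chebyshev's inequality give $E\le C(\lambda/\sqrt n+\sqrt p/n)$ with probability at least $0.99$. This is part 1. In general, (1) gives
$$E\le Cn^\kappa\big(\lambda+\sqrt{p/n}\big)(\epsilon+n^{-1/2})+C\min\{\epsilon,\mu\epsilon^2\},$$
which is the bound in part 2. If $k\le\sqrt n$, then $\epsilon^2\sqrt p\le\epsilon\sqrt{p/n}$, so the last term is absorbed. For the exhaustive variant, $\mu=n^\kappa$ and $\min\{1,\epsilon^2/\lambda^2\}\le\epsilon/\lambda$, so it is absorbed again.

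**Lower bound.** Draw $\pi\sim N(0,s^2I_p)$ with $s^2=10^4\lambda^2/p$. Given $\pi$, draw independent samples
$$Z\sim N(0,I_p),\qquad T=Z^\top\pi+e_1,\qquad Y=\beta Z^\top\pi+e_2,$$
where $e_1,e_2$ are independent standard normals. Here $\xi=e_2-\beta e_1$ and $\mathcal Q(T)=\|\pi\|^2$. The bound $\Pr(\chi_p^2\le xp)\le(ex)^{p/2}$ and Markov's inequality show that $\lambda\le\|\pi\|\le1$ with probability at least $0.97$. On that event Assumption 6.4 holds.

Compare $\beta=0$ with
$$\beta=\beta_1:=c_1\min\{1,\mathrm{se}(1+k/\sqrt n)\},$$
averaging over $\pi$ in both cases. The joint law of all the $(Z_i,T_i)$ is the same under the two hypotheses. Given these variables, the outcomes have the *product* law $\nu_0=N(0,I_n)$ when $\beta=0$, and some law $\nu_1$ when $\beta=\beta_1$.

Let $\mathbf Z$ be the $n\times p$ matrix of instruments, and let $r_l$ be the eigenvalues of $s^2\mathbf Z\mathbf Z^\top$. In the eigenbasis, $\nu_1$ has independent coordinates
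$$N\Big(\frac{\beta_1r_l}{1+r_l}T_l,\ 1+\frac{\beta_1^2r_l}{1+r_l}\Big),\qquad\text{where }T_l\mid\mathbf Z\sim N(0,1+r_l).$$
The formula for Gaussian relative entropy and the inequality $x-\log(1+x)\le x^2/2$ give
$$\mathbb E\,\mathrm{KL}(\nu_1\|\nu_0)\le\beta_1^2\,\mathbb E\sum_l\frac{r_l^2}{1+r_l}\le\beta_1^2\min\{s^2np,\ s^4np(n+p+1)\}\le\frac{C\beta_1^2}{\mathrm{se}^2}.$$

Take $c_1$ small. If $k\le\sqrt n$, Pinsker's inequality shows that the two data laws are within total variation $0.1$.

If $k>\sqrt n$, apply Lemma F.3 conditionally on the $(Z_i,T_i)$, and then Jensen's inequality. This couples the outcomes so that the expected number of disagreements is at most $C\sqrt n\,\beta_1/\mathrm{se}\le k/10$. Under $\beta=0$, the adversary draws the coupled outcomes and substitutes them whenever at most $k$ differ. This succeeds with probability at least $0.9$.

In both cases, any estimator has error at least $\beta_1/2$ with probability at least $0.45$ under one of the mixtures. Excluding the inadmissible values of $\pi$ costs at most $0.03$. ∎

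## F Technical lemmas

We use four known results.

**Lemma F.1** (Burkholder's inequality [B88]). *For $r\ge2$ and martingale differences $Y_i$ in a Euclidean space of any dimension,*
$$\Big\|\sum_iY_i\Big\|_{L^r}\le C_r\Big(\sum_i\|Y_i\|_{L^r}^2\Big)^{1/2}.$$

We use the following consequence. Let $W$ be a function of independent $X_1,\dots,X_m$, and let $W^{-i}$ not depend on $X_i$. The $i$th Doob martingale difference of $W$ equals that of $W-W^{-i}$. So if $W-W^{-i}\prec a$ for all $i$, then $W-\mathbb EW\prec a\sqrt m$.

**Lemma F.2** (matrix moment inequality; [CGT12, Theorem A.1] with symmetrization). *For $r\ge2$ and independent symmetric $D\times D$ random matrices $Y_i$,*
$$\Big(\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|^r\Big)^{1/r}\le C_r\log(2D)\Big(\Big\|\sum_i\mathbb EY_i^2\Big\|^{1/2}+\big(\mathbb E\max_i\|Y_i\|^r\big)^{1/r}\Big).$$

**Lemma F.3** (Marton's inequality [M86]). *Let $\nu_0$ be a product measure on $\mathbb R^n$, and let $\nu_1$ be any probability measure on $\mathbb R^n$. They have a coupling in which the expected number of unequal coordinates is at most $\sqrt{n\,\mathrm{KL}(\nu_1\|\nu_0)/2}$.*

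**Lemma F.4** (Hall's central limit theorem [H84, Theorem 1]). *Let $\psi_2$ be a symmetric kernel, depending on $n$, with $\mathbb E\psi_2(x,X)=0$ for all $x$. Put $\Gamma(x,y)=\mathbb E[\psi_2(X,x)\psi_2(X,y)]$. If*
$$\frac{\mathbb E\Gamma^2+n^{-1}\mathbb E\psi_2^4}{(\mathbb E\psi_2^2)^2}\to0,$$
*then $nU_{[n]}/\sqrt{2\,\mathbb E\psi_2^2}\Rightarrow N(0,1)$.*
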